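\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\mC{\mathcal{C}}
\def\mV{\mathcal{V}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}

\begin{document}

\title{The source coding game with memory:\\ sharp bounds on the value of lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Berger's source coding game, an adversarial `switcher' assembles a source from the letters of $m$ subsources. Palaiyanur, Chang and Sahai showed that for IID subsources a switcher who sees the whole future is no stronger than one who sees only the present, and they asked about subsources with memory. This paper bounds the value of the future for all jointly stationary ergodic subsources on finite alphabets. In lossless coding, it multiplies the required rate by at most $2-1/m$. This constant is sharp for every $m$ if the subsources may be dependent, and independent subsources approach $2$ as $m$ grows. For Hamming, squared error and other squared Euclidean distortions, the rate-distortion functions with and without the future satisfy $R_\infty(6D)\le 2R_1(D)$. For a general distortion measure in which every letter has a perfect reproduction, $R_\infty(mD)\le mR_1(D)$, and neither factor $m$ can be lowered. The lossless bound comes from a prophet inequality for entropy that holds at every block length and for every joint distribution.
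\end{abstract}

\section{Introduction}

The rate-distortion function $R(D)$ is the least rate at which a source can be described with average distortion $D$. For an IID source with distribution $p$, it is Shannon's minimum of mutual information, $R_p(D)$ \cite{Shannon}. Berger \cite{Berger} let the source be assembled by an adversary, the `switcher', who at each time passes on the letter of one of $m$ IID subsources. If the switcher must choose before seeing the letters, $R(D)$ is the maximum of $R_p(D)$ over the convex hull of the subsource distributions $p_1,\ldots,p_m$.

Palaiyanur, Chang and Sahai \cite{PCS} let the switcher `cheat' by looking at all the realizations in advance. For independent subsources they found
\begin{equation}\label{eq:pcs}
R(D)=\max_{p\in\mC}R_p(D),\qquad
\mC=\Big\{p:\ p(\mV)\ge\prod_{i=1}^m p_i(\mV)\ \text{ for all }\mV\subseteq\mX\Big\}.
\end{equation}
Their optimal switcher uses only the $m$ current letters. Write $R_1$ for the rate-distortion function when the switcher sees the past and present, and $R_\infty$ when it sees the future too. For IID subsources, then,
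\begin{equation}\label{eq:iid}
R_\infty(D)=R_1(D).
\end{equation}
The journal version \cite{PCSj} adds dependent subsources and noisy observations, still IID in time. The conclusion of \cite{PCS} singles out subsources with memory as the next problem. It suggests that a view of the whole realization might let the switcher turn them into a memoryless source.

With memory, a formula like (\ref{eq:pcs}) is too much to ask, since $m=1$ already includes the entropy rate of every hidden Markov process. The comparison (\ref{eq:iid}) makes sense for all subsources, however. It tells the coder how much rate to set aside against an adversary who knows the future. We show that (\ref{eq:iid}) fails under memory, and find how badly it can fail. For all jointly stationary ergodic subsources, the lossless rates satisfy
\begin{equation}\label{eq:main}
H_\infty\le\Big(2-\frac1m\Big)H_1 .
\end{equation}
The constant is approached by dependent Markov subsources on large alphabets, from which the cheating switcher makes an exactly IID source. The lossy answer depends on the distortion measure. For Hamming and squared error distortion, $R_\infty(6D)\le 2R_1(D)$ regardless of $m$. For general distortion measures, the worst case is a factor of exactly $m$ in both rate and distortion.

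Comparisons between a causal player and one who sees the future are called prophet inequalities. The classical one, for optimal stopping, has constant $2$ under independence and no constant under arbitrary dependence \cite{HK}. The work closest to (\ref{eq:main}) concerns monotone submodular functions. If one element is to be picked from each of a sequence of groups, the greedy rule is within a factor $2$ of the optimum \cite{FNW}. Dobzinski and Schapira \cite{DS} randomized this rule and obtained $2-1/m$ for allocating items among $m$ bidders; see also \cite{ITY}. Coverage functions show that $2$ cannot be beaten in related online and streaming models \cite{KPV,FNSZ}. We borrow from this work the greedy comparison and the idea of hiding the right choice among symmetric ones.

Those theorems do not apply to the game, because the output entropy is not a set function of the switch positions. The positions depend on the data, the coder does not see them, and their own randomness contributes entropy. Describing them can cost $\ln m$ per letter, which may exceed the entire rate. Lossy coding is further still from the submodular setting, as the factor $m$ shows.

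Notation is fixed in Section \ref{sec:def} and the game in Section \ref{sec:game}. The theorems appear in Section \ref{sec:main}, followed by an example in Section \ref{sec:example}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} lists what remains open.

\section{Definitions}\label{sec:def}

The source alphabet $\mX$ and the reproduction alphabet $\mY$ are finite. Logarithms are natural and $h$ is the binary entropy function. Words of length $n$ are written $\x=(x_1,\ldots,x_n)$, with prefixes $\x^k$. Random words are capitalized.

Throughout, a distortion measure is a function $d:\mX\times\mY\to[0,\infty)$ with $\min_y d(x,y)=0$ for every $x$, and $D>0$. For a codebook $B\subseteq\mY^n$, put
\[
d_n(\x,\y)=\frac1n\sum_{k=1}^n d(x_k,y_k),\qquad d_n(\x;B)=\min_{\y\in B}d_n(\x,\y).
\]
We call $d$ \emph{squared Euclidean} if the letters of $\mX$ and $\mY$ can be represented by points of a Euclidean space, of any dimension, so that $d(x,y)=\|x-y\|^2$. Besides squared error, this includes Hamming distortion, for which the points are the vertices of a regular simplex.

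For a distribution $p$ on $\mX^n$, let $R_p(D)$ be the minimum of $\frac1nI(\X;\Y)$ over pairs with $\X\sim p$ and $E\,d_n(\X,\Y)\le D$. For fixed $n$, it is jointly continuous in $(p,D)$, and convex and nonincreasing in $D$ \cite[Ch.~7]{CK}. Hence
\begin{equation}\label{eq:dual}
R_p(D)=\sup_{\mu\ge0}\ \min_{(\X,\Y):\,\X\sim p}\Big\{\frac1nI(\X;\Y)+\mu E\,d_n(\X,\Y)-\mu D\Big\}.
\end{equation}

\section{The Source Coding Game}\label{sec:game}

There are $m\ge2$ subsources, and the $i$th produces $x_{i,k}\in\mX$ at time $k$. Unless we say otherwise, the process $(x_{1,k},\ldots,x_{m,k})_{k\ge1}$ is stationary and ergodic. Both players know its law. The switcher outputs a letter $X_k$ from the \emph{menu}
\[
\mV_k=\{x_{1,k},\ldots,x_{m,k}\},\qquad 1\le k\le n.
\]
A switcher with \emph{lookahead} $\ell$ chooses $X_k$ using private randomness and all subsource letters up to time $\min(n,k+\ell-1)$. As in \cite{PCSj}, we call $\ell=1$ one-step lookahead and $\ell=\infty$ full lookahead.

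Let $\mC^n_\ell$ be the set of distributions of $\X$ attainable with lookahead $\ell$. It is a polytope, since there are finitely many deterministic strategies. Any random word that is coupled with the subsources so that $X_k\in\mV_k$ for all $k$ has its distribution in $\mC^n_\infty$: the switcher samples the word from its conditional law given the $mn$ letters. A full-lookahead strategy may therefore refer to hidden variables of the subsources.

Let $M_\ell(n,D)$ be the least size of a codebook with $E\,d_n(\X;B)\le D$ against every strategy of lookahead $\ell$. Define
\[
R_\ell(D)=\limsup_{n\to\infty}\frac1n\ln M_\ell(n,D).
\]
Clearly $R_1\le R_\ell\le R_\infty$. The \emph{lossless rate} is $H_\ell=\lim_{D\downarrow0}R_\ell(D)$ under Hamming distortion. For $p\in\mC^n_\ell$ and $D\le1/2$, Fano's inequality gives $H(p)\le\ln M_\ell(n,D)+nh(D)+nD\ln|\mX|$. Thus
\begin{equation}\label{eq:fano}
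H_\ell\ge\limsup_{n\to\infty}\frac1n\max_{p\in\mC^n_\ell}H(p).
\end{equation}

\section{Main Results}\label{sec:main}

The first theorem is a prophet inequality for entropy.

\begin{theorem}\label{th:lossless}
For every $n$ and every joint distribution of the $mn$ subsource letters, stationary or not,
\begin{equation}\label{eq:prophet}
\max_{p\in\mC^n_\infty}H(p)\le\Big(2-\frac1m\Big)\max_{p\in\mC^n_1}H(p).
\end{equation}
For jointly stationary ergodic subsources, $H_\infty\le(2-1/m)H_1$.
\end{theorem}

The proof uses only $|\mV_k|\le m$. On a binary alphabet, the constant is therefore at most $3/2$ for any number of subsources. On large alphabets the theorem cannot be improved, even if the weaker switcher is given a fixed finite lookahead.

\begin{theorem}\label{th:sharp}
Let $\epsilon>0$.

(a) For every $m\ge2$ and finite $\ell\ge1$, there are an alphabet with $|\mX|\ge2$ and $m$ subsources, jointly a stationary ergodic Markov chain of order $\ell$, from which a full-lookahead switcher produces IID uniform letters, and for which
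\[
H_\infty=\ln|\mX|,\qquad H_\ell\le\Big(\frac{m}{2m-1}+\epsilon\Big)\ln|\mX|.
\]

(b) For some $m$ and some alphabet, there are $m$ independent copies of a stationary mixing hidden Markov source with $H_\infty>(2-\epsilon)H_1$.
\end{theorem}

The factor $2$ survives in lossy coding for the usual distortion measures.

\begin{theorem}\label{th:euclid}
Let the subsources be jointly stationary ergodic and let $d$ be squared Euclidean. For all $D>0$ and $0<\epsilon\le1$,
\[
R_\infty(6D)\le2R_1(D),\qquad R_\infty((1+\epsilon)D)\le\frac{14}{\epsilon^2}R_1(D).
\]
Conversely, suppose positive constants $a,b$ satisfy $R_\infty(aD)\le bR_1(D)$ under Hamming distortion for all $m$, all alphabets, all such subsources and all $D$. Then $a>1$ and $b\ge2$.
\end{theorem}

Without an assumption on $d$, no constants independent of $m$ exist.

\begin{theorem}\label{th:general}
For jointly stationary ergodic subsources and every distortion measure as in Section \ref{sec:def},
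\[
R_\infty(mD)\le mR_1(D).
\]
Conversely, fix $m$. Suppose positive constants $a,b$ satisfy $R_\infty(aD)\le bR_1(D)$ for all alphabets, all $d$, all $D$, and all such subsources that are independent of each other. Then $a\ge m$ and $b\ge m$.
\end{theorem}

Qualitatively, the coder defends against the future by imagining a one-step switcher who acts on the same realization and keeps choosing letters that are hard to predict. The imagined output can be described at the one-step rate. Once it is known, every letter on every menu is at least as predictable as the imagined one, so the real output costs at most that rate again. If the imagined switcher randomizes, it sometimes picks the real letter, and this saves the $1/m$ in (\ref{eq:prophet}).

\section{An Example}\label{sec:example}

Give each of $2^L$ players an independent uniform label from $\mX=\{1,\ldots,\kappa\}$. They play a knockout tournament of $n_0=2^L-1$ matches, one per time step, and a fair coin decides each match. Two subsources output the labels of the two current players. Independent tournaments follow one another, and a uniformly random phase makes the process stationary and ergodic. The distortion is Hamming.

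With full lookahead, the switcher outputs the loser of each match. Nobody loses twice, so the output is IID uniform, and $R_\infty(D)\ge(1-D)\ln\kappa-\ln2$.

A one-step switcher chooses before the coin is tossed. Round $j$ has $2^{L-j}$ matches, and in each of them the chosen player goes on to win the tournament with probability $2^{-(L-j+1)}$. Under any strategy, the champion is thus output $L/2$ times on average. The codebook of all words that are constant on each tournament, for some phase, has limiting rate $(\ln\kappa)/n_0$. Its distortion is at most $1-L/(2n_0)+O(1/n)$. At $D=1-L/(3n_0)$, we get
\[
R_1(D)\le\frac{\ln\kappa}{n_0},\qquad R_\infty(D)\ge\frac L3\cdot\frac{\ln\kappa}{n_0}-\ln2 .
\]
Choose $L$ large and then $\kappa$ large. This shows that $R_\infty(D)$ is not bounded by any constant multiple of $R_1(D)$, even for $m=2$. It proves the claim $a>1$ in Theorem \ref{th:euclid}. The tournament is adapted from the lower bound for online load balancing in \cite{ANR}.

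\section{Proofs}\label{sec:proofs}

\subsection{Achievability for the coder}

We start by reducing the full-lookahead game to a fixed block length. The tool, as in \cite{PCS}, is the type covering lemma \cite{Berger}, \cite[Ch.~9]{CK}. For fixed alphabets and $\delta>0$, it says that all words of a large length $n'$ and any given type $p$ can be covered within distortion $D$ by $\exp(n'(R_p(D)+\delta))$ codewords. We combine it with a standard treatment of phases \cite[Sec.~9.8]{Gallager}.

\begin{lemma}[Block covering]\label{lem:cover}
For every $n$, $R_\infty(D)\le\max_{p\in\mC^n_\infty}R_p(D)$.
\end{lemma}

\begin{IEEEproof}
Let $\pi$ be the law of the $m\times n$ array of subsource letters in a window of length $n$. Cut a long block of length $n'$ into $n$ segments of length $\lfloor n'/n\rfloor$ and a remainder. Inside segment $j$, select all windows that start at a time congruent to $j$ modulo $n$. The selected windows are disjoint and miss only $O(n^2)$ times.

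By the ergodic theorem for the $n$th power of the shift, the empirical law of the windows in residue class $j$ converges almost surely, to a possibly random limit $\pi_j$. The limit within segment $j$ is the same, since the segment occupies a fixed fraction of the block. Ergodicity of the shift itself gives $\frac1n\sum_j\pi_j=\pi$. So the empirical law $\hat\pi$ of the selected arrays tends to $\pi$ almost surely.

Whatever the switcher does, its output on the selected windows has type $\hat\pi F$ over the alphabet $\mX^n$, for a stochastic matrix $F$ that sends each array to words selectable from it. We have $\pi F\in\mC^n_\infty$ and $\|\hat\pi F-\pi F\|_1\le\|\hat\pi-\pi\|_1$. Cover, within distortion $D-\delta$, each of the polynomially many types within distance $\delta$ of $\mC^n_\infty$. The missed times and the event $\|\hat\pi-\pi\|_1>\delta$ add a vanishing amount of distortion, uniformly over strategies. Let $n'\to\infty$ and then $\delta\to0$, using the continuity of $R_p(D)$.
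\end{IEEEproof}

Put $c=1-1/m$. For a strictly positive distribution $q$ on $\mX$, define the channel
\[
K_q(j|i)=\frac1m\mathbf 1(i=j)+c\,q(j).
\]
It will describe the real letter $j$ given the imagined letter $i$. The next lemma shows that a random choice of $i$ makes this description cheap for every $j$ on the menu at once.

\begin{lemma}[One letter]\label{lem:one}
For every strictly positive $q$ and every nonempty $\mV\subseteq\mX$ with $|\mV|\le m$, there is a distribution $f$ on $\mV$ such that
\begin{equation}\label{eq:one}
\sum_i f(i)\ln\frac1{K_q(j|i)}\le H(f)+c\sum_i f(i)\ln\frac1{q(i)}\qquad\text{for all }j\in\mV.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $u_j=-\ln q(j)$, and for $u\ge0$ let
\[
\alpha(u)=u+\ln\frac1c,\qquad \beta(u)=-\ln\Big(\frac1m+ce^{-u}\Big).
\]
Both functions are strictly increasing, with $\beta<\alpha$ and $\beta\le\ln m$. The left side of (\ref{eq:one}) equals $(1-f(j))\alpha(u_j)+f(j)\beta(u_j)$. Set
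\[
f(j)=\frac{(\alpha(u_j)-t)^+}{\alpha(u_j)-\beta(u_j)},\qquad j\in\mV,
\]
where $t$ is chosen so that these numbers sum to $1$. The left side of (\ref{eq:one}) is then $\min(\alpha(u_j),t)$. It suffices to show that the right side is at least $t$.

For $j$ in the support of $f$,
\begin{equation}\label{eq:level}
t=(1-f(j))\alpha(u_j)+f(j)\beta(u_j).
\end{equation}
This expression strictly decreases in $f(j)$ and strictly increases in $u_j$. On the support, therefore, $f(i)\ge f(j)$ if and only if $u_i\ge u_j$. Next, let $g(u)=u-\beta(u)/c$. It is nonnegative and nondecreasing, because $g(0)=0$ and
\[
g'(u)=1-\frac{e^{-u}}{1/m+ce^{-u}}\ge0 .
\]
Equation (\ref{eq:level}) can be rearranged as
\[
cu_j-t=\Big(f(j)-\frac1m\Big)g(u_j)-(1-f(j))\Big(\frac{\beta(u_j)}{m-1}+\ln\frac1c\Big).
\]
Put $\gamma_m=\frac{\ln m}{m-1}+\ln\frac m{m-1}$. Averaging over $j\sim f$ and adding $H(f)$ gives
\begin{align}
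H(f)+c\sum_jf(j)u_j-t\ \ge{}&\sum_j\Big(f(j)-\frac1m\Big)f(j)g(u_j)\label{eq:t1}\\
&+H(f)-\gamma_m\sum_jf(j)(1-f(j)).\label{eq:t2}
\end{align}
The nonnegative sequences $f(j)$ and $f(j)g(u_j)$ are similarly ordered on the support, which has at most $m$ points. By Chebyshev's sum inequality, the sum on the right of (\ref{eq:t1}) is nonnegative.

It remains to check that (\ref{eq:t2}) is nonnegative. Both terms of $\gamma_m$ decrease with $m$, and $\gamma_3<0.96$. For $m\ge3$ the claim thus follows from $\ln(1/f(j))\ge1-f(j)$. For $m=2$, we have $\gamma_2=2\ln2$. Write $f=(\frac{1+z}2,\frac{1-z}2)$. Then
\[
H(f)=\ln2-\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}\ge(1-z^2)\ln2=\gamma_2\sum_jf(j)(1-f(j)),
\]
as required.
\end{IEEEproof}

The term $H(f)$ is recovered by summing over all imagined outputs, in the manner of `bits-back' coding \cite{HvC}. The result holds for each realization separately.

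\begin{lemma}[Code conversion]\label{lem:convert}
For every strictly positive distribution $Q$ on $\mX^n$, there are a one-step strategy and a distribution $Q^*$ on $\mX^n$ such that, for every sequence of menus and every $\x^*\in\mV_1\times\cdots\times\mV_n$,
\[
\ln\frac1{Q^*(\x^*)}\le\Big(2-\frac1m\Big)E\ln\frac1{Q(\X)}.
\]
Here $\X$ is the output of the strategy on these menus.
\end{lemma}

\begin{IEEEproof}
After the output $\x^{k-1}$, put $q_k=Q(\cdot|\x^{k-1})$. The strategy draws $X_k$ from the distribution $f_k$ that Lemma \ref{lem:one} assigns to $q_k$ and $\mV_k$. Define
\[
Q^*(\x^*)=\sum_{\x}Q(\x)\prod_{k=1}^nK_{q_k}(x^*_k|x_k).
\]
This is a distribution, and it does not depend on the menus. For fixed menus, $\X$ has law $\prod_kf_k(x_k)$. Restrict the sum to the support of this law and apply Jensen's inequality:
\[
\ln\frac1{Q^*(\x^*)}\le E\ln\frac1{Q(\X)}+\sum_{k=1}^nE\ln\frac{f_k(X_k)}{K_{q_k}(x^*_k|X_k)}.
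\]
Conditioning on $\X^{k-1}$ and using (\ref{eq:one}), the $k$th term of the sum is at most $cE\ln(1/q_k(X_k))$. These bounds add up to $cE\ln(1/Q(\X))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:lossless}]
Let $p^\circ$ maximize entropy on $\mC^n_1$. For $p\in\mC^n_1$ and $p_t=(1-t)p^\circ+tp$ with $0<t<1$,
\[
H(p^\circ)\ge H(p_t)\ge(1-t)H(p^\circ)+tE_p\ln(1/p_t).
\]
So $E_p\ln(1/p_t)\le H(p^\circ)$, and letting $t\to0$ gives $E_p\ln(1/p^\circ)\le H(p^\circ)$. Mixing $p^\circ$ with a little of the uniform distribution yields, for any $\delta>0$, a strictly positive $Q$ with $E_p\ln(1/Q)\le H(p^\circ)+\delta$ on all of $\mC^n_1$.

Apply Lemma \ref{lem:convert} to $Q$ and average over the menus. Every full-lookahead output $\X^*$ satisfies
\[
H(\X^*)\le E\ln\frac1{Q^*(\X^*)}\le\Big(2-\frac1m\Big)(H(p^\circ)+\delta).
\]
This proves (\ref{eq:prophet}). In the stationary ergodic case, Lemma \ref{lem:cover} gives $H_\infty\le\frac1n\max_{p\in\mC^n_\infty}H(p)$ for every $n$. Combine this with (\ref{eq:prophet}) and (\ref{eq:fano}).
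\end{IEEEproof}

In lossy coding, the imagined output is too expensive to describe exactly. We describe a noisy copy instead, and predict from that copy by exponential weights over the codebook \cite{CBL}. The weights form a tempered posterior, as in \cite{Zhang}.

\begin{lemma}[Lossy conversion]\label{lem:lossy}
Let $d$ be squared Euclidean. Let $B$ have $\ln|B|\le nR$ and average distortion at most $D$ against every one-step strategy. Fix $\lambda>0$ and $0<\theta<1$, and put $\mu=\theta(1-\theta)\lambda$. Every full-lookahead output $\X^*$ can be coupled with a word $\Y^*$ so that $D^*=E\,d_n(\X^*,\Y^*)$ satisfies
\[
\mu D^*\le R+\theta\lambda D,\qquad \frac1nI(\X^*;\Y^*)+\mu D^*\le2R+(1+\theta)\lambda D.
\]
\end{lemma}

\begin{IEEEproof}
For a fixed word $\x$, let $Z_k=x_k+N_k$, where the $N_k$ are independent centered Gaussian vectors with variance $1/(2\lambda)$ in each of their independent coordinates. Give each $\y\in B$ a probability proportional to $\exp(-\theta\lambda\sum_{j<k}\|Z_j-y_j\|^2)$. Let $\nu_k$ be the resulting distribution of the letter $y_k$; it is a function of $\Z^{k-1}$. For $x\in\mX$, define
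\[
\varphi_k(x)=E\Big[-\ln\sum_y\nu_k(y)e^{-\mu d(x,y)}\Big].
\]
The expectation is over the noise, so $\varphi_k$ depends only on $\x^{k-1}$. We claim that
\begin{equation}\label{eq:regret}
\sum_{k=1}^n\varphi_k(x_k)\le nR+\theta\lambda n\,d_n(\x;B).
\end{equation}
To see this, put
\[
\xi_k(y)=\exp\big(-\theta\lambda(\|Z_k-y\|^2-\|Z_k-x_k\|^2)\big),\qquad
S_k=\frac1{|B|}\sum_{\y\in B}\prod_{j\le k}\xi_j(y_j).
\]
The variable $\ln\xi_k(y)$ is Gaussian with mean $-\theta\lambda d(x_k,y)$ and variance $2\theta^2\lambda d(x_k,y)$. Hence $E\xi_k(y)=e^{-\mu d(x_k,y)}$. Since $S_k/S_{k-1}=\sum_y\nu_k(y)\xi_k(y)$, Jensen's inequality in $N_k$ gives $\varphi_k(x_k)\le E[-\ln(S_k/S_{k-1})]$. The sum over $k$ telescopes to $E[-\ln S_n]$. Keeping only the codeword nearest to $\x$ in $S_n$ proves (\ref{eq:regret}).

Now let $X_k$ maximize $\varphi_k$ over $\mV_k$, with ties broken in a fixed order. This is a deterministic one-step strategy, so $E\,d_n(\X;B)\le D$. Form $\Z$ from $\X$ with noise independent of the subsources and of $\X^*$.

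The divergence between the laws of the noisy versions of $\x$ and $\y$ is $\lambda nd_n(\x,\y)$. Use the uniform mixture of these laws over $\y\in B$ as a reference law for $\Z$. Together with data processing, this gives
\begin{equation}\label{eq:stage1}
I(\X^*;\Z)\le I(\X;\Z)\le\ln|B|+\lambda nE\,d_n(\X;B)\le n(R+\lambda D).
\end{equation}

Given $\Z$ and $\X^*$, draw the letters $Y^*_k$ independently, with probabilities proportional to $\nu_k(y)e^{-\mu d(X^*_k,y)}$. Using $\prod_k\nu_k$ as a reference law for $\Y^*$ given $\Z$,
\begin{align}
I(\X^*;\Y^*|\Z)+\mu nD^*&\le\sum_kE\Big[-\ln\sum_y\nu_k(y)e^{-\mu d(X^*_k,y)}\Big]\nonumber\\
&=\sum_kE\varphi_k(X^*_k)\le\sum_kE\varphi_k(X_k)\le n(R+\theta\lambda D).\label{eq:stage2}
\end{align}
The equality holds because the noise is independent of $(\X,\X^*)$. The next step uses $X^*_k\in\mV_k$, and the last uses (\ref{eq:regret}). The first claim of the lemma follows from (\ref{eq:stage2}). Adding (\ref{eq:stage1}) and (\ref{eq:stage2}) gives the second.
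\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:euclid}]
Take $R>R_1(D)$ and an $n$ for which a codebook as in Lemma \ref{lem:lossy} exists. Let $p\in\mC^n_\infty$.

With $\theta=1/2$ and $\lambda=4\mu$, the lemma gives $\frac1nI(\X^*;\Y^*)+\mu D^*\le2R+6\mu D$ for each $\mu>0$. By (\ref{eq:dual}), $R_p(6D)\le2R$.

With $\theta=\epsilon/3$ and $\mu=2R/(\epsilon D)$, it gives
\[
D^*\le\frac{\epsilon D}2+\frac D{1-\theta}\le(1+\epsilon)D,\qquad
\frac1nI(\X^*;\Y^*)\le2R+\frac{1+\theta}{1-\theta}\cdot\frac{\mu D}{\theta}\le2R+\frac{12R}{\epsilon^2}.
\]
So $R_p((1+\epsilon)D)\le14R/\epsilon^2$. Both bounds of the theorem now follow from Lemma \ref{lem:cover}.

For the converse, $a>1$ was shown in Section \ref{sec:example}. Letting $D\to0$ gives $H_\infty\le bH_1$, so $b\ge2$ by Theorem \ref{th:sharp}, which is proved below.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the bound in Theorem \ref{th:general}]
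Let $B$ attain $M_1(n,D)$. Number the subsources modulo $m$, and let $s^*_k$ be the switch positions of a full-lookahead strategy with output $\X^*$. Let $J_1,\ldots,J_n$ be IID uniform modulo $m$, independent of everything else. For each residue $i$, let $\X^{(i)}$ be the output under the positions $s^*_k+i-J_k$, and let $\Y^{(i)}$ be its nearest codeword.

For fixed $i$, these positions are IID uniform and independent of the subsources. Thus $E\,d_n(\X^{(i)},\Y^{(i)})\le D$. Put $Y^*_k=Y^{(J_k)}_k$. Since $X^{(J_k)}_k=X^*_k$, we have $E\,d_n(\X^*,\Y^*)\le mD$. The word $\Y^*$ is determined by $m$ codewords and by the $J_k$, which are independent of $\X^*$. So $I(\X^*;\Y^*)\le m\ln|B|$. Apply Lemma \ref{lem:cover} and let $n\to\infty$.
\end{IEEEproof}

\subsection{Achievability for the switcher}

We now build subsources on which full lookahead gains as much as the bounds allow. They are made of \emph{cards} with IID uniform values in $\{1,\ldots,\kappa\}$. The cards are handled by random \emph{moves} that are independent of the values. A card is \emph{shown} when it is part of the switcher's output.

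In this subsection, $O(1)$ denotes a quantity bounded independently of $\kappa$ and $n$. The moves and switch positions of a block take at most $e^{O(1)n}$ values. Together with the values of the shown cards, they determine the output. Suppose that at most $\tau n$ distinct cards are shown, with probability tending to one uniformly over one-step strategies. Listing the corresponding outputs gives
\begin{equation}\label{eq:count}
H_1\le\tau\ln\kappa+O(1).
\end{equation}

We write $o(n)$ for a random term that, divided by $n$, tends to zero in probability uniformly over strategies. By Chebyshev's inequality, a sum of $n$ bounded martingale differences is $o(n)$. Conditioning on the past always includes the moves made so far and the switcher's private randomness.

\begin{IEEEproof}[Proof of Theorem \ref{th:sharp}(a)]
First let $\ell=1$. Deal $mN$ cards into $m$ ordered hands of $N$ cards. Subsource $i$ outputs the values in hand $i$, so $|\mX|=\kappa^N$. After each time, one uniformly chosen hand is discarded and replaced by new cards. Then all $mN$ cards are shuffled uniformly and dealt again. The $m$ outputs form a Markov chain with uniform stationary law. Any state can follow any other in exactly $m$ steps, so the chain is irreducible and aperiodic.

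With full lookahead, the switcher shows the hand that is about to be discarded. No card is shown twice. Given the moves, the output is therefore IID uniform, and $H_\infty=N\ln\kappa$.

Consider a one-step switcher. Let $U_k$ count the cards in play at time $k$ that have not been shown before. Let $W_k$ count those among them that are shown at time $k$. The discarded hand is independent of the switcher's choice, so the conditional mean of $U_{k+1}$ after that choice is $c(U_k-W_k)+N$. Summing over $k$,
\[
\frac1m\sum_kU_k+c\sum_kW_k=nN+o(n).
\]
The number $U_k$ is fixed before the shuffle that precedes time $k$. Given the past up to that shuffle, the number of unshown cards in each hand is hypergeometric, with mean $U_k/m$ and variance at most $N/4$. The largest of these $m$ numbers has conditional mean at most $U_k/m+\sqrt{mN}/2$. Hence
\[
\sum_kW_k\le\frac1m\sum_kU_k+\frac n2\sqrt{mN}+o(n).
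\]
Together, the two displays give $(1+c)\sum_kW_k\le n(N+\sqrt{mN}/2)+o(n)$. By (\ref{eq:count}),
\[
H_1\le\frac{m}{2m-1}\big(N+\sqrt{mN}\big)\ln\kappa+O(1).
\]
Choose $N$ large and then $\kappa$ large.

For general $\ell$, interleave $\ell$ independent copies of this chain. The result is a stationary ergodic Markov chain of order $\ell$, and full lookahead still yields IID uniform letters. A switcher with lookahead $\ell$ never sees a later letter of the copy from which it is choosing. On each copy it acts as a one-step switcher, with the other copies as private randomness. The bound on the number of shown cards applies to each copy, so the bound above holds for $H_\ell$.
\end{IEEEproof}

In that construction exactly one hand is discarded at each step, which makes the subsources dependent. With many independent subsources, the same can be arranged on average.

\begin{IEEEproof}[Proof of Theorem \ref{th:sharp}(b)]
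Fix an integer $r\ge2$, put $N=r^4$, and take $m>r$. Each subsource has its own ordered deck of $N^2$ cards and outputs the top $N$, its hand. After each time, the deck is shuffled with probability $r/m$. Just before a shuffle, the hand is replaced by new cards with probability $1/r$. The decks are independent, irreducible, aperiodic Markov chains with uniform stationary law.

For full lookahead, divide time into groups of $T=r^2$ steps. Call a deck \emph{ripe} for a group if it is not shuffled after any time in the group, and its next shuffle follows a time in the next group and includes a replacement. The number of ripe decks is binomial with mean
\[
\frac mr\Big(1-\frac rm\Big)^T\Big(1-\Big(1-\frac rm\Big)^T\Big).
\]
This tends to $T$ as $m\to\infty$, and the variance is at most the mean. We can thus fix $m$, depending only on $r$, so that the minimum of $T$ and the number of ripe decks has mean at least $T-\sqrt T$. In each group, the switcher shows as many different ripe decks as it can. A ripe hand is discarded before its deck is ripe again, so these hands have no card in common. Conditioning on the moves and using (\ref{eq:fano}),
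\[
H_\infty\ge(1-1/r)N\ln\kappa.
\]

Now consider a one-step switcher. Cut the history of each deck into \emph{epochs} at its shuffles. At the start of an epoch, let $u$ be the fraction of unshown cards in the deck and $w$ the fraction in the hand. Let $\sigma\in\{0,1\}$ indicate that the hand is shown during the epoch, and $\rho\in\{0,1\}$ that the epoch ends with a replacement. The epoch shows $\sigma wN$ new cards. It changes $u$ by $\delta/N$, where
\[
\delta=-\sigma w+\rho(1-w)+\sigma\rho w\in[-1,1].
\]
The potential $\Phi=Nu^2/2$ changes by $\Delta\Phi=u\delta+\delta^2/(2N)$. Since $u(1-u)\le1/4$,
\begin{align*}
\sigma w+\Delta\Phi&\le\sigma w(1-u)+\rho u(1-w)+\sigma\rho+\frac1{2N}\\
&\le\frac{\sigma+\rho}4+|w-u|+\sigma\rho+\frac1{2N}.
\end{align*}
Sum this over all epochs of all decks. The potential terms telescope to $O(1)$. There are $rn+o(n)$ epochs, with $\sum\sigma\le n$ and $\sum\rho=n+o(n)$. Each replacement coin is independent of the past, so $\sum\sigma\rho\le n/r+o(n)$. At each shuffle, $|w-u|$ has conditional mean at most $1/(2\sqrt N)$. Therefore
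\[
\sum\sigma w\le n\Big(\frac12+\frac1r+\frac r{2\sqrt N}+\frac r{2N}\Big)+o(n).
\]
The bracket is less than $1/2+2/r$, so (\ref{eq:count}) gives $H_1\le(1/2+2/r)N\ln\kappa+O(1)$. Choose $r$ large and then $\kappa$ large.
\end{IEEEproof}

The last construction asks the coder to name just one card of each hand.

\begin{IEEEproof}[Proof of the converse in Theorem \ref{th:general}]
Let $\mY=\{1,\ldots,\kappa\}$, let $\mX$ consist of the nonempty subsets of $\mY$, and put $d(x,y)=\mathbf 1(y\notin x)$. Fix integers $r,L\ge2$.

Each subsource runs through independent episodes, of length $L$ or $L+1$ with equal probability. An episode uses a complete $r$-ary tree whose depth is its length, with a new card on every leaf. A walker starts at the root and, after each time, moves to a uniformly chosen child. The subsource outputs the set of values on the leaves that lie below the walker but not below its first child. Started in steady state, this is a function of an irreducible aperiodic finite Markov chain. So $m$ independent copies are jointly stationary and ergodic.

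Call a letter \emph{isolated} if the walker's next move is to the first child. Isolated letters use disjoint sets of cards. Every other letter of an episode contains the value of the leaf at which the walker ends.

A one-step switcher chooses before the move, so the number of isolated letters it outputs is binomial with parameters $n$ and $1/r$. Let the coder describe the moves, the switch positions and the final leaf values of the at most $m(n/L+2)$ episodes. This gives average distortion at most $1/r$. If it also names a value from each of the first $n(1/r+1/L)$ isolated output letters, the distortion tends to zero. Hence, for all $D>0$,
\begin{equation}\label{eq:treeup}
R_1(1/r)\le\frac mL\ln\kappa+O(1),\qquad R_1(D)\le\Big(\frac1r+\frac{m+1}L\Big)\ln\kappa+O(1).
\end{equation}

With full lookahead, the switcher outputs an isolated letter whenever there is one. At each time this has probability $\eta=1-(1-1/r)^m$. Condition on the moves, including the episode boundaries. The isolated output letters are then independent, and each contains any given value with probability at most $r^{L+1}/\kappa$. Take $\kappa>r^{L+1}$. For such a letter and any reproduction $Y_k$, data processing applied to the event $\{Y_k\in X_k\}$ gives
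\[
I(X_k;Y_k)\ge P(Y_k\in X_k)\ln\frac{\kappa}{r^{L+1}}-\ln2 .
\]
By independence, the sum of these informations is at most the logarithm of the codebook size. Averaging over the moves,
\begin{equation}\label{eq:treedown}
R_\infty(D)\ge(\eta-D)\ln\frac{\kappa}{r^{L+1}}-\ln2 .
\end{equation}

Suppose $R_\infty(aD)\le bR_1(D)$ for all these subsources. Insert (\ref{eq:treeup}) and (\ref{eq:treedown}), divide by $\ln\kappa$, and let $\kappa\to\infty$ and then $L\to\infty$. Taking $D=1/r$ gives $a\ge r\eta$, and letting $D\to0$ gives $b\ge r\eta$. Finally, $r\eta\to m$ as $r\to\infty$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Once the subsources have memory, the future is useful to the switcher. It can allow the simulation of a memoryless source that a switcher with a given finite lookahead cannot approach. Its value is nevertheless bounded for all jointly stationary ergodic subsources. The worst-case factor is $2-1/m$ in lossless coding and $m$ for general distortion measures. For squared Euclidean distortion, twice the rate suffices at six times the distortion.

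Three constants are not determined here. For a fixed number of \emph{independent} subsources, the best lossless constant may be smaller than $2-1/m$; Theorem \ref{th:sharp}(b) settles only its supremum over $m$. The extremal examples need large alphabets, so the best binary constant may be smaller than $3/2$. Lastly, we do not know the least distortion factor that can replace $6$ in Theorem \ref{th:euclid}. The tournament shows only that $1$ does not work.

\begin{thebibliography}{99}

\bibitem{Shannon} C. E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, pt. 4, pp. 142--163, 1959.

\bibitem{Berger} T. Berger, ``The source coding game,'' \emph{IEEE Trans. Inform. Theory}, vol. 17, pp. 71--76, 1971.

\bibitem{PCS} H. Palaiyanur, C. Chang and A. Sahai, ``The source coding game with a cheating switcher,'' in \emph{Proc. IEEE ISIT}, 2007. arXiv:cs/0701027.

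\bibitem{PCSj} H. Palaiyanur, C. Chang and A. Sahai, ``The source coding game with a cheating switcher,'' \emph{IEEE Trans. Inform. Theory}, vol. 57, 2011. arXiv:0712.2870.

\bibitem{HK} T. P. Hill and R. P. Kertz, ``A survey of prophet inequalities in optimal stopping theory,'' \emph{Contemp. Math.}, vol. 125, pp. 191--207, 1992.

\bibitem{FNW} M. L. Fisher, G. L. Nemhauser and L. A. Wolsey, ``An analysis of approximations for maximizing submodular set functions II,'' \emph{Math. Programming Study}, vol. 8, pp. 73--87, 1978.

\bibitem{DS} S. Dobzinski and M. Schapira, ``An improved approximation algorithm for combinatorial auctions with submodular bidders,'' in \emph{Proc. ACM-SIAM SODA}, 2006.

\bibitem{ITY} S. Iwata, S. Tanigawa and Y. Yoshida, ``Improved approximation algorithms for $k$-submodular function maximization,'' in \emph{Proc. ACM-SIAM SODA}, 2016.

\bibitem{KPV} M. Kapralov, I. Post and J. Vondr\'ak, ``Online submodular welfare maximization: greedy is optimal,'' in \emph{Proc. ACM-SIAM SODA}, 2013.

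\bibitem{FNSZ} M. Feldman, A. Norouzi-Fard, O. Svensson and R. Zenklusen, ``The one-way communication complexity of submodular maximization with applications to streaming and robustness,'' in \emph{Proc. ACM STOC}, 2020. arXiv:2003.13459.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.

\bibitem{ANR} Y. Azar, J. Naor and R. Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol. 18, pp. 221--237, 1995.

\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{HvC} G. E. Hinton and D. van Camp, ``Keeping the neural networks simple by minimizing the description length of the weights,'' in \emph{Proc. COLT}, 1993.

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.

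\bibitem{Zhang} T. Zhang, ``From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol. 34, pp. 2180--2210, 2006.

\end{thebibliography}

\end{document}
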